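\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\head}[1]{\textbf{\textit{#1}}.}

\title{\bf A Short Proof of Sharp Rates for Off-policy Evaluation in Doubly Inhomogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bian, Shi, Qi and Wang stated four convergence rates for off-policy evaluation from $N$ trajectories of length $T$ whose dynamics vary over both subjects and time. We give a short, self-contained analysis of their estimator. It rests on one exact error identity and the matrix Freedman inequality, and it dispenses with their Lipschitz and tail conditions. We obtain the first two rates as stated. The other two need an additional term, a Nickell bias, which is of order $T^{-1}$ for Markov behavior policies and $T^{-1/2}$ for history-dependent ones. Two examples show that both orders are attained, so these two rates cannot hold throughout the range originally claimed. For Markov behavior policies with $N=O(T\log(NT))$, all four rates hold as stated.
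\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) uses trajectories generated by one policy to estimate the value of another. Most of its theory concerns dynamics that are the same for every subject and at every time. \citet{bsqw}, hereafter BSQW, removed both restrictions by adding individual and time effects to the transition law. Their estimator is a backward induction in which each step is a sieve regression with two-way fixed effects. Their main result, Theorem~1 of that article, gives convergence rates for four policy values.

\head{Motivation} The estimator chains $T$ regressions, yet its error does not grow with $T$. BSQW prove their theorem in a supplementary article. Their main text explains that the proof uses concentration inequalities for nonstationary processes, for which they assume a Lipschitz contraction and sub-exponential innovations. Our aim is a direct argument that can be checked in a few pages.

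Two lines of work are close to ours. In homogeneous environments, \citet{duan}, \citet{hao} and \citet{wang} analyze fitted Q-evaluation by linearizing its coefficient recursion, and we use the same device. Matrix concentration for sieve Gram matrices is also standard \citep{belloni,chen}. In panel data econometrics, fixed effects regression is known to be biased when today's error affects later regressors \citep{nickell,hahn,fvw,bonhomme}. That bias turns out to be present here.

\head{Challenges} First, the data are nonstationary and the actions may depend on the whole past, so the observation-action process need not mix. Second, estimation errors propagate through the fixed effects as well as the sieve coefficients. Third, the average value must be estimated at a faster rate than the coefficient vector from which it is computed.

\head{Contributions} The proof has three ingredients.
\begin{enumerate}
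\item The fixed effects can be eliminated exactly. One identity expresses the error of the individual- and time-specific value. The other three errors are its row, column and grand means.
\item A doubly demeaned Gram matrix is the sample covariance of $N$ independent matrices. Its concentration therefore needs no mixing.
\item The crude rate $N^{-1/2}$ for the Gram matrices and the crude rate $T^{-1/2}$ for the coefficients suffice, because the linearization remainder is their product.
\end{enumerate}
We do not prove BSQW's theorem verbatim. Read literally, its hypotheses contradict one another (Remark~\ref{rem:asmp}). Once they are repaired, its last two bounds are false in part of the stated range (Theorem~\ref{thm:sharp}). We prove the first two bounds throughout that range, and the last two with one extra term whose order cannot be improved (Theorem~\ref{thm:main}).

The model, the estimator, the additive structure of the Q-functions and their geometric decay are due to BSQW. We derive the last two again and invoke none of their lemmas. Their supplement was not available to us, so all comparisons refer to their main article.

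\head{Organization} Section~\ref{sec:model} describes the model, Section~\ref{sec:ope} the estimator and its error identity, and Section~\ref{sec:theory} the results. The rates are proved in Appendix~\ref{app:A} and their sharpness in Appendix~\ref{app:B}.

\section{Doubly Inhomogeneous Decision Processes}\label{sec:model}

\head{Data} There are $N$ independent trajectories $(O_{i,s},A_{i,s},R_{i,s})_{s\le T}$. Observations lie in a compact set $\mathcal O\subset\mathbb R^d$, actions lie in a finite set, and rewards are uniformly bounded. Put $X_{i,s}=(O_{i,s},A_{i,s})$, and let $\F_s$ be the history of all subjects up to and including the actions at time $s$. The behavior policy may use a subject's entire past. We call it \emph{Markov} if the law of $A_{i,s}$ given that past depends only on $(i,s,O_{i,s})$.

\head{Model} The latent factors $u_i$ and $v_s$ are held fixed. Given $\F_s$, the pair $(O_{i,s+1},R_{i,s})$ has density
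\begin{equation}\label{eq:model}
\pi_u\,p_{u_i}(o',r)+\pi_v\,p_{v_s}(o',r)+\pi_0\,p_0(o',r\,|\,X_{i,s}),
\end{equation}
where the three weights are nonnegative and sum to one.

\head{Estimands} Fix a stationary target policy $\pi$, and write $g^\pi(o)=\sum_a\pi(a|o)g(o,a)$. The four values are
\begin{gather*}
\eta_{i,t}(o)=\E^\pi(R_{i,t}\,|\,O_{i,1}=o),\qquad \eta_i(o)=\frac1T\sum_t\eta_{i,t}(o),\\
\eta_t=\frac1N\sum_i\E\,\eta_{i,t}(O_{i,1}),\qquad \eta=\frac1T\sum_t\eta_t .
\end{gather*}

\section{Model-free OPE}\label{sec:ope}

\head{Notation} Let $T_k=T-k+1$. An array at step $k$ is indexed by $i\le N$ and $s\le T_k$, and is also viewed as a vector. It is \emph{additive} if it is a function of $i$ plus a function of $s$. The orthogonal projection onto additive arrays is
\[
(P_kU)_{i,s}=\bar U_{i,\cdot}+\bar U_{\cdot,s}-\bar U,
\]
where the three terms are the row, column and grand means. It preserves all these means. Put $S_k=I-P_k$.

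Let $\phi(o,a)\in\mathbb R^m$ be the sieve basis and let $\psi=\phi^\pi$. The matrices $\Phi_k$ and $\Psi_k$ have rows $\phi(X_{i,s})^\top$ and $\psi(O_{i,s+1})^\top$, except that $\Psi_1=0$. Define
\[
\wh G_k=\frac{\Phi_k^\top S_k\Phi_k}{NT_k},\qquad \wh H_k=\frac{\Phi_k^\top S_k\Psi_k}{NT_k},\qquad G_k=\E\wh G_k,\qquad H_k=\E\wh H_k .
\]

\head{Backward induction} Step $k$ of BSQW's Algorithm~1 estimates $\E^\pi(R_{i,t}|X_{i,s}=x)$ for $t=s+k-1$. The response is $R_{i,s}$ if $k=1$, and $\wh Q^\pi_{i,s+1,t}(O_{i,s+1})$ otherwise. It is fitted by least squares as $\Phi_k\wh\beta_k+\wh\alpha_k$ with $\wh\alpha_k$ additive, and one sets
\[
\wh Q_{i,s,t}(x)=\phi(x)^\top\wh\beta_k+\wh\alpha_{k,i,s}.
\]
If $\wh\beta_k$ is not unique, we take the solution of least norm. In particular $\wh\beta_T=0$, since $S_T=0$. The value estimators are $\wh\eta_{i,t}=\wh Q^\pi_{i,1,t}$ and its averages
\[
\wh\eta_i=\frac1T\sum_t\wh\eta_{i,t},\qquad \wh\eta_t=\frac1N\sum_i\wh\eta_{i,t}(O_{i,1}),\qquad \wh\eta=\frac1T\sum_t\wh\eta_t .
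\]

\head{Error identity} Let $(\mathcal Bg)(x)=\int g^\pi(o')p_0(o',r|x)\,do'dr$, and define
\[
r_1(x)=\pi_0\int r\,p_0(o',r|x)\,do'dr,\qquad r_k=\pi_0\mathcal Br_{k-1}.
\]
Put $Y_{1,i,s}=R_{i,s}$ and $Y_{k,i,s}=r_{k-1}^\pi(O_{i,s+1})$ for $k\ge2$. By \eqref{eq:model}, under any policy,
\begin{equation}\label{eq:reg}
Y_{k,i,s}=r_k(X_{i,s})+\alpha_{k,i,s}+\eps_{k,i,s},\qquad \E(\eps_{k,i,s}|\F_s)=0,
\end{equation}
where $\alpha_k$ is deterministic, additive and the same for all policies.

For any constants $c_k$ and vectors $\beta_k$, define
\[
b_k=r_k-c_k-\phi^\top\beta_k,\qquad \Delta_k=\wh\beta_k-\beta_k,\qquad \delta_{k,i,s}=b_k(X_{i,s})-b_{k-1}^\pi(O_{i,s+1}).
\]
Quantities with step index $0$ are zero.

\begin{prop}\label{prop:id}
The array $U_k=\eps_k+\delta_k+\Psi_k\Delta_{k-1}-\Phi_k\Delta_k$ satisfies $\Phi_k^\top S_kU_k=0$, and
\begin{equation}\label{eq:id}
\wh\eta_{i,t}(o)-\eta_{i,t}(o)=\psi(o)^\top\Delta_t-b_t^\pi(o)+\sum_{k=1}^t(P_kU_k)_{i,t-k+1}.
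\end{equation}
\end{prop}

\section{Theoretical Results}\label{sec:theory}

\head{Summary} Theorem~\ref{thm:main} gives the four rates, and Theorem~\ref{thm:sharp} shows that its bias term is necessary. Throughout, $\ell=\log(NT)$, and $C$ denotes a constant independent of $N$, $T$, $L$ and all indices. Norms are Euclidean or spectral unless marked otherwise, and ``w.p.a.1'' means with probability approaching one. Let $\Lambda$ be a fixed ball of $p$-smooth H\"older functions on $\mathcal O$. We write $g\in\Lambda$ if $g(\cdot,a)\in\Lambda$ for every $a$. Finally, put $W(o)=\sum_a\phi(o,a)\phi(o,a)^\top$.

\begin{asmp}[Realizability and completeness]\label{a:smooth}
$r_1\in\Lambda$ and $\mathcal B\Lambda\subset\Lambda$.
\end{asmp}

\begin{asmp}[Basis functions]\label{a:basis}
(i) $m\le CL$, $\sup_o\|W(o)\|\le CL$ and $\int_{\mathcal O}W\preceq CI$. (ii) $\inf_{c,\beta}\|g-c-\phi^\top\beta\|_\infty\le CL^{-p/d}$ for all $g\in\Lambda$. (iii) $L\ell=o(\min(N,T))$.
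\end{asmp}

\begin{asmp}[System dynamics]\label{a:dyn}
$\pi_0<1$. The densities of $o'$ under $p_0$, $p_{u_i}$ and $p_{v_s}$ are bounded by $C$, and so is the average over $i$ of the densities of $O_{i,1}$.
\end{asmp}

\begin{asmp}[Stability]\label{a:stab}
There are constants $\rho_0>0$ and $\rho_1<1$ such that $G_k\succeq\rho_0I$ and $\|G_k^{-1}H_k\|\le\rho_1$ for all $k<T$.
\end{asmp}

\begin{remark}[Relation to the printed hypotheses]\label{rem:asmp}
We omit BSQW's Assumptions 4(i) and 4(ii), the Lipschitz and tail conditions. Realizability and $\pi_0<1$ are not listed in their Theorem~1, but their account of it uses both. Realizability, their Assumption~1, produces the term $L^{-p/d}$, and they attribute the uniformity over steps to an $O(\pi_0^k)$ decay. The case $\pi_0=1$, which has no latent effects, is not covered here.

Their Assumption~5 involves a matrix $\Phi^{new}_{k-1}$ defined in the supplement. We read it as $\Psi_k$, the matrix in the normal equations, up to additive terms that $S_k$ removes. Three repairs are then needed, and each weakens the hypotheses.
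\begin{enumerate}
\item The printed eigenvalue bound has order $NT$ at every step, although step $k$ has $NT_k$ observations and $S_T=0$. We normalize by $NT_k$ and exclude $k=T$.
\item That bound is printed for $H_k$, but BSQW describe it as invertibility of $G_k$, which is what we assume. A lower bound on the singular values of $H_k$ implies ours, because $G_k^{-1}=(G_k^{-1}H_k)H_k^{-1}$.
\item Their basis approximates constants, which $S_k$ annihilates. This forces $\lambda_{\min}(G_k)=O(L^{-2p/d})$. We ask for approximation only up to a constant, so the constant direction can be deleted from the basis. Deleting it does not change the least squares fits.
\end{enumerate}
Appendix~\ref{app:B} shows that the repaired assumptions can be satisfied.
\end{remark}

\head{Results} Put $\tau=T^{-1}$ if the behavior policy is Markov, and $\tau=T^{-1/2}$ otherwise.

\begin{theorem}[Rates of convergence]\label{thm:main}
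Under Assumptions \ref{a:smooth}--\ref{a:stab}, there is a deterministic $B$ with $|B|\le C\tau$ such that, w.p.a.1,
\begin{align}
\max_{i,t}\|\wh\eta_{i,t}-\eta_{i,t}\|_{L^2(\mathcal O)}&\le C\big(L^{-p/d}+\sqrt{\ell/N}+\sqrt{\ell/T}\big),\label{eq:r1}\\
\max_i\|\wh\eta_i-\eta_i\|_{L^2(\mathcal O)}&\le C\big(L^{-p/d}+\sqrt{\ell/T}\big),\label{eq:r2}\\
\max_t|\wh\eta_t-\eta_t|&\le C\big(L^{-p/d}+\sqrt{\ell/N}+\tau\big),\label{eq:r3}\\
|\wh\eta-\eta-B|&\le C\big(L^{-p/d}+\sqrt{\ell/(NT)}\big).\label{eq:r4}
\end{align}
\end{theorem}

BSQW's first two bounds concern the integrals of the errors over $\mathcal O$, so they follow from \eqref{eq:r1} and \eqref{eq:r2}. Their last two are \eqref{eq:r3} without $\tau$ and \eqref{eq:r4} without $B$. We recover the third if $N=O(T\ell)$, or if the behavior policy is Markov and $N=O(T^2\ell)$. We recover the fourth if the behavior policy is Markov and $N=O(T\ell)$. Both also hold whenever $\tau=O(L^{-p/d})$. The next result shows that the extra term is real whenever it dominates.

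\begin{theorem}[Necessity of the bias]\label{thm:sharp}
Let $d=1$ and $p>0$, and let $N,T,L$ satisfy Assumption~\ref{a:basis}(iii). For each of the two values of $\tau$, there is a model with a behavior policy of the corresponding type in which Assumptions \ref{a:smooth}--\ref{a:stab} hold and $B\le-2c\tau$ for some $c>0$ and all large $T$. If also $L^{-p}+\sqrt{\ell/(NT)}=o(\tau)$, then w.p.a.1
\[
\max_t|\wh\eta_t-\eta_t|\ge|\wh\eta-\eta|\ge c\tau .
\]
\end{theorem}

For instance, take the Markov model with $p=5$, $L=\lceil\sqrt T\,\rceil$ and $N=T^3$. Both errors are at least $c/T$, whereas the printed bounds are $O(T^{-3/2}\sqrt{\ell})$ and $O(T^{-2}\sqrt{\ell})$. This choice also meets BSQW's undersmoothing condition $NT\ll L^{2p/d}$. A root-$NT$ normal limit centered at $\eta$ therefore needs a restriction on $N/T$ as well. We do not study limiting distributions here.

\appendix
\section{Proofs of Proposition \ref{prop:id} and Theorem \ref{thm:main}}\label{app:A}

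\subsection{Proof of Proposition \ref{prop:id}}

Applying \eqref{eq:reg} under $\pi$ at $(k,s)=(1,t),(2,t-1),\dots,(t,1)$ gives
\[
\eta_{i,t}(o)=r_t^\pi(o)+\sum_{k\le t}\alpha_{k,i,t-k+1}.
\]
Let $V_1=Y_1-\Phi_1\wh\beta_1$, and $V_k=\Psi_k\wh\beta_{k-1}-\Phi_k\wh\beta_k$ for $k\ge2$. The fixed effects $\wh\alpha_{k-1,i,s+1}$ in the response at step $k$ form an additive array. Least squares therefore gives $\Phi_k^\top S_kV_k=0$ and $\wh\alpha_{k,i,s}=\wh\alpha_{k-1,i,s+1}+(P_kV_k)_{i,s}$. Hence
\[
\wh\eta_{i,t}(o)=\psi(o)^\top\wh\beta_t+\sum_{k\le t}(P_kV_k)_{i,t-k+1}.
\]
By \eqref{eq:reg}, $V_k=U_k+\alpha_k+c_k-c_{k-1}$. The last three terms are additive, so $S_k$ removes them and $P_k$ fixes them. Subtract the two displays. The constants telescope to $c_t$, and \eqref{eq:id} follows. \qed

\subsection{Preliminaries}

We write $\omega_k$ for a quantity $Cq^k$ with a constant $q<1$. Both $C$ and $q$ may change between occurrences. Thus $\sum_k\omega_k\le C$, and $\omega_k$ absorbs powers of $k$. A recursion $x_k\le\rho x_{k-1}+\omega_ky$ with $x_0=0$ and a constant $\rho<1$ gives $x_k\le\omega_ky$. Since $1/T_k\le k/T$, we may replace $T_k$ by $T$ in any bound that carries a factor $\omega_k$.

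Assumptions \ref{a:smooth} and \ref{a:dyn} give $r_k\in\pi_0^{k-1}\Lambda$. By Assumption~\ref{a:basis}(ii), we can choose $c_k$ and $\beta_k$ so that
\begin{equation}\label{eq:decay}
\|\eps_k\|_\infty\le\omega_k,\qquad \|b_k\|_\infty+\|\delta_k\|_\infty\le\omega_kL^{-p/d}.
\end{equation}
For $k=T$ we take $c_T=0$ and $\beta_T=0$, so that $\Delta_T=0$. This respects \eqref{eq:decay} because $\|r_T\|_\infty\le\omega_T$ and $L\le T$.

We have $\phi(o,a)\phi(o,a)^\top\preceq W(o)$ and, by Jensen's inequality, $\psi(o)\psi(o)^\top\preceq W(o)$. The bounded densities and Assumption~\ref{a:basis}(i) give, for $s\ge1$,
\begin{equation}\label{eq:W}
\E\{W(O_{i,s+1})|\F_s\}\preceq CI,\qquad \sum_i\E W(O_{i,s})\preceq CNI .
\end{equation}

Our only concentration tool is the matrix Freedman inequality \citep[Corollary~1.3]{tropp}. Let $M_j$ be $d_1\times d_2$ martingale differences with $\|M_j\|\le\nu$. Suppose $\sum_j\E_{j-1}M_jM_j^\top$ and $\sum_j\E_{j-1}M_j^\top M_j$ have norm at most $\sigma^2$ almost surely. Then
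\[
\prob\Big(\Big\|\sum_jM_j\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+\nu x/3}\Big).
\]
If $d_1+d_2\le NT$, it follows that with probability at least $1-(NT)^{-5}$,
\begin{equation}\label{eq:F}
\Big\|\sum_jM_j\Big\|\le C(\sigma\sqrt\ell+\nu\ell).
\end{equation}
In particular, let $V_j$ be adapted with $0\preceq V_j\preceq\nu I$, $\sum_j\E_{j-1}V_j\preceq CnI$ and $\nu\ell\le n$. Since $V_j^2\preceq\nu V_j$, with the same probability,
\begin{equation}\label{eq:P}
\Big\|\sum_j(V_j-\E_{j-1}V_j)\Big\|\le C\sqrt{n\nu\ell}.
\end{equation}
We use these bounds $O((NT)^2)$ times, so all instances hold together w.p.a.1.

Ordered by time and then by subject, the $\eps_{k,i,s}$ are martingale differences. So \eqref{eq:F} gives, w.p.a.1 and for all indices,
\begin{equation}\label{eq:noise}
|\bar\eps_{k,i,\cdot}|\le\omega_k\sqrt{\ell/T},\qquad |\bar\eps_{k,\cdot,s}|\le\omega_k\sqrt{\ell/N},\qquad |\bar\eps_k|\le\omega_k\sqrt{\ell/(NT)}.
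\end{equation}

\subsection{Three lemmas}

\begin{lemma}[Design]\label{lem:design}
The event $E_i=\{\sum_{s\le T}W(O_{i,s})\preceq CTI\}$ has probability at least $1-(NT)^{-5}$. Moreover, w.p.a.1 and for all $s$ and $k$,
\[
\sum_iW(O_{i,s})\preceq CNI,\qquad \|\wh G_k-G_k\|+\|\wh H_k-H_k\|\le C\sqrt{\min(k,L)\,\ell/N}.
\]
\end{lemma}

\begin{proof}
The two bounds on $W$ follow from \eqref{eq:W} and \eqref{eq:P} with $\nu=CL$. For the first, take $n=T$ and bound the term $s=1$ by $CL$. For the second, take $n=N$ and use independence.

Fix $k$. Let $Z_i$ be the $T_k\times2m$ block of $(\Phi_k,\Psi_k)/\sqrt{T_k}$ belonging to subject $i$, centered over time. Then $\wh G_k$ and $\wh H_k$ are blocks of the sample covariance
\[
\wh\Sigma=\frac1N\sum_iZ_i^\top Z_i-\bar Z^\top\bar Z,\qquad \bar Z=\frac1N\sum_iZ_i .
\]
We have $\|Z_i\|^2\le CL$ always, and $\|Z_i\|^2\le CT/T_k\le Ck$ on $E_i$. Replace $Z_i$ by $Z_i1_{E_i}$. This leaves $\wh\Sigma$ unchanged on $\bigcap_iE_i$, and it changes $\E\wh\Sigma$ by at most $CL(NT)^{-4}$.

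The $Z_i$ are still independent. They now satisfy $\|Z_i\|^2\le\nu:=C\min(k,L)$, and $N^{-1}\sum_i\E Z_i^\top Z_i\preceq CI$ by \eqref{eq:W}. By \eqref{eq:P} and \eqref{eq:F} respectively, $N^{-1}\sum_iZ_i^\top Z_i$ and $\bar Z$ lie within $C\sqrt{\nu\ell/N}=o(1)$ of their expectations. Finally, $\|\E\bar Z\|\le C$ by Jensen's inequality, and $\|\E(\bar Z^\top\bar Z)-(\E\bar Z)^\top\E\bar Z\|\le C/N$ by independence. Hence $\|\wh\Sigma-\E\wh\Sigma\|\le C\sqrt{\nu\ell/N}$.
\end{proof}

By Cauchy--Schwarz, on $E_i$ the means of $\Phi_k$ and $\Psi_k$ over subject $i$'s row have norm at most $C\sqrt k$. Likewise, w.p.a.1, the means of $\phi(X_{i,s})$ and $\psi(O_{i,s})$ over $i$ have norm at most $C$ for every $s$.

\begin{lemma}[Score]\label{lem:score}
The vector $\xi_k=\Phi_k^\top S_k\eps_k/(NT_k)$ satisfies $\operatorname{Cov}(\xi_k)\preceq\omega_k^2I/(NT)$ and $\|\E\xi_k\|\le\omega_k\tau$.
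\end{lemma}

\begin{proof}
Fix a unit vector $v$, put $f_{i,s}=v^\top\phi(X_{i,s})$, and drop the index $k$ from $\eps$. Then
\[
v^\top\xi_k=\frac1{NT_k}\sum_{i,s}(f_{i,s}-\bar f_{\cdot,s})\eps_{i,s}-\frac1N\sum_i\bar f_{i,\cdot}\,\bar\eps_{i,\cdot}+\bar f\,\bar\eps .
\]
The weights in the first term are $\F_s$-measurable. That term therefore has mean zero and, by \eqref{eq:W}, variance at most $\omega_k^2/(NT)$.

The squares $\bar f_{i,\cdot}^2$ and $\bar f^2$ are at most $Ck$ on $\bigcap_iE_i$. On the complement, which has probability at most $(NT)^{-4}$, they are at most $CL$. Since the $\eps_{i,s}$ are orthogonal,
\begin{equation}\label{eq:prod}
\E(\bar f_{i,\cdot}\,\bar\eps_{i,\cdot})^2\le\omega_k^2/T,\qquad \E(\bar f\,\bar\eps)^2\le\omega_k^2/(NT).
\end{equation}
The second term is an average of $N$ independent variables, so the covariance bound follows.

For the mean, independence across subjects gives
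\begin{equation}\label{eq:nickell}
v^\top\E\xi_k=-\frac{N-1}{N^2}\sum_i\E(\bar f_{i,\cdot}\,\bar\eps_{i,\cdot})=-\frac{N-1}{N^2T_k^2}\sum_i\sum_{s<s'\le T_k}\E(f_{i,s'}\eps_{i,s}).
\end{equation}
By \eqref{eq:prod}, this is at most $\omega_k/\sqrt T$ in absolute value.

Now suppose the behavior policy is Markov. By \eqref{eq:model} and Assumption~\ref{a:dyn}, $\E(f_{i,s'}|\F_{s'-1})$ is a constant plus a function of $X_{i,s'-1}$ bounded by $C\pi_0$. Each further step of backward conditioning preserves this form and multiplies the bound by $\pi_0$, because only the last component of \eqref{eq:model} depends on the past. This is Doeblin's argument. As $\eps_{i,s}$ is centered and $\F_{s+1}$-measurable,
\[
|\E(f_{i,s'}\eps_{i,s})|\le\omega_k\pi_0^{s'-s-1}\qquad(s'\ge s+2).
\]
For $s'=s+1$, the bound $\omega_k$ follows from \eqref{eq:W}. Summing in \eqref{eq:nickell} gives $\omega_k/T$.
\end{proof}

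Define the linearized errors $\wt\Delta_k$ and their means $\mu_k$ by $\wt\Delta_0=\wt\Delta_T=0$ and
\begin{equation}\label{eq:lin}
G_k\wt\Delta_k=H_k\wt\Delta_{k-1}+\xi_k\quad(1\le k<T),\qquad \mu_k=\E\wt\Delta_k .
\end{equation}

\begin{lemma}[Coefficients]\label{lem:coef}
We have $\|\mu_k\|\le\omega_k\tau$ and $\operatorname{Cov}(\wt\Delta_k)\preceq\omega_k^2I/(NT)$. Moreover, w.p.a.1 and for all $k$,
\begin{align}
\|\Delta_k-\wt\Delta_k\|&\le\omega_k\big(L^{-p/d}+\sqrt{\ell/(NT)}\big),\label{eq:rem}\\
\|\Delta_k\|&\le\omega_k\big(L^{-p/d}+\max(N,T)^{-1/2}+\tau\big).\label{eq:Delta}
\end{align}
\end{lemma}

\begin{proof}
Let $\varsigma_k$ be the largest standard deviation of $v^\top\wt\Delta_k$ over unit vectors $v$. Assumption~\ref{a:stab} and Lemma~\ref{lem:score} give
\[
\|\mu_k\|\le\rho_1\|\mu_{k-1}\|+\omega_k\tau,\qquad \varsigma_k\le\rho_1\varsigma_{k-1}+\omega_k/\sqrt{NT},
\]
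which proves the first two claims. Thus $\E\|\wt\Delta_k-\mu_k\|^2\le\omega_k^2L/(NT)$. By Chebyshev's inequality, $\|\wt\Delta_k-\mu_k\|$ exceeds $k\omega_k\max(N,T)^{-1/2}$ with probability at most $L/\{k^2\min(N,T)\}$. These probabilities sum to $o(1)$. So w.p.a.1, for all $k$,
\begin{equation}\label{eq:tilde}
\|\wt\Delta_k\|\le\omega_k\{\max(N,T)^{-1/2}+\tau\}\le\omega_kT^{-1/2}.
\end{equation}

Put $\Gamma_k=\Delta_k-\wt\Delta_k$, so that $\Gamma_T=0$. For $k<T$, combining $\Phi_k^\top S_kU_k=0$ with \eqref{eq:lin} gives
\[
\wh G_k\Gamma_k=\wh H_k\Gamma_{k-1}+(\wh H_k-H_k)\wt\Delta_{k-1}-(\wh G_k-G_k)\wt\Delta_k+\frac{\Phi_k^\top S_k\delta_k}{NT_k}.
\]
The errors in Lemma~\ref{lem:design} are $o(1)$ uniformly in $k$. Hence $\|\wh G_k\|+\|\wh G_k^{-1}\|\le C$ and $\|\wh G_k^{-1}\wh H_k\|\le(1+\rho_1)/2$. The two middle terms have norm at most $C\sqrt{k\ell/N}\cdot\omega_kT^{-1/2}$. The last has norm at most $\|\wh G_k\|^{1/2}\|\delta_k\|_\infty$. Therefore
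\[
\|\Gamma_k\|\le\tfrac12(1+\rho_1)\|\Gamma_{k-1}\|+\omega_k\big(L^{-p/d}+\sqrt{\ell/(NT)}\big),
\]
which proves \eqref{eq:rem}. Adding \eqref{eq:tilde} and using $\ell\le\min(N,T)$ proves \eqref{eq:Delta}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We work on the intersection of the events above.

\head{The first two bounds} By Assumption~\ref{a:basis}(i), \eqref{eq:decay} and \eqref{eq:Delta}, the term $\psi^\top\Delta_t-b_t^\pi$ in \eqref{eq:id} has $L^2(\mathcal O)$ norm at most $C(L^{-p/d}+T^{-1/2})$. Every row, column and grand mean of $U_k-\eps_k$ is bounded by
\[
\|\delta_k\|_\infty+C\sqrt k\,(\|\Delta_{k-1}\|+\|\Delta_k\|)\le\omega_k(L^{-p/d}+T^{-1/2}).
\]
Adding \eqref{eq:noise} and summing over $k$ gives \eqref{eq:r1}. If we average \eqref{eq:id} over $t$, its last term becomes $\sum_k(T_k/T)\bar U_{k,i,\cdot}$. Only row means remain, which gives \eqref{eq:r2}.

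\head{The third bound} Put
\[
y_s=\frac1N\sum_i\{\psi(O_{i,s})-\phi(X_{i,s})\},\qquad I_t=\frac1N\sum_i\{r_t^\pi(O_{i,1})-\E r_t^\pi(O_{i,1})\}.
\]
Then $\|y_s\|\le C$, and $|I_t|\le\omega_t\sqrt{\ell/N}$ w.p.a.1 by \eqref{eq:F}. Evaluate \eqref{eq:id} at $o=O_{i,1}$, average over $i$, and collect the terms in each $\Delta_k$. Uniformly in $t$,
\begin{equation}\label{eq:col}
\wh\eta_t-\eta_t=I_t+\sum_{k\le t}\big(\bar\eps_{k,\cdot,t-k+1}+y_{t-k+1}^\top\Delta_k\big)+O(L^{-p/d}).
\end{equation}
Now \eqref{eq:noise} and \eqref{eq:Delta} give \eqref{eq:r3}.

\head{The fourth bound} Define
\begin{equation}\label{eq:B}
\wh w_k=\frac1T\sum_{s\le T_k}y_s,\qquad w_k=\E\wh w_k,\qquad B=\sum_kw_k^\top\mu_k .
\end{equation}
We have $\|\wh w_k\|\le C$ and, by \eqref{eq:W}, $\|w_k\|\le C$. In particular $|B|\le C\tau$. Averaging \eqref{eq:col} over $t$ and using \eqref{eq:noise} and \eqref{eq:rem} gives
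\[
\wh\eta-\eta-B=\sum_k\big\{(\wh w_k-w_k)^\top\wt\Delta_k+w_k^\top(\wt\Delta_k-\mu_k)\big\}+O\big(L^{-p/d}+\sqrt{\ell/(NT)}\big).
\]
The vector $\wh w_k$ is an average of $N$ independent vectors. The $i$th has norm at most $C$ on $E_i$ and at most $C\sqrt L$ always. Hence $\E\|\wh w_k-w_k\|^2\le C/N$. Lemma~\ref{lem:coef} gives $\E\|\wt\Delta_k\|^2\le\omega_k^2/T$ and $\operatorname{Var}(w_k^\top\wt\Delta_k)\le\omega_k^2/(NT)$. By Cauchy--Schwarz, both terms in braces have expected absolute value at most $\omega_k/\sqrt{NT}$. Summing over $k$ and applying Markov's inequality proves \eqref{eq:r4}, since $\ell\to\infty$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:B}

The last claim of the theorem follows from \eqref{eq:r4}. It remains to construct the models and compute $B$.

\head{Common setup} Take $\mathcal O=[0,1]$, actions $\pm1$, $\pi_0=1/2$ and $\pi_u=\pi_v=1/4$. The target policy always plays $+1$. Trajectories are identically distributed and start from the uniform law.

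Let $h_0=1$, $h_1(o)=\sqrt3(2o-1)$, $h_2,\dots$ be an orthonormal basis of the piecewise polynomials of degree at most $\lceil p\rceil$ on $L$ equal intervals. The coordinates of $\phi$ are $a$, $h_j(o)$ and $ah_j(o)$ for $j\ge1$. Denote the corresponding unit vectors by $e_0$, $e_j$ and $e_j'$. Assumption~\ref{a:basis}(ii) follows from Taylor's theorem. Part (i) is invariant under a change of orthonormal basis, and it holds for the Legendre polynomials rescaled to each interval. Also
\[
\psi(o)=e_0+D\phi(o,a),\qquad D=\sum_{j\ge1}(e_j+e_j')e_j^\top,\qquad \|D\|=\sqrt2,\qquad De_0=D^\top e_0=0 .
\]

In both models, the next observation is a Lipschitz function of a uniform innovation and does not depend on the current observation. Hence $\mathcal Bg$ is constant in $o$. Assumptions \ref{a:smooth} and \ref{a:dyn} are then immediate, and the Lipschitz and tail conditions of BSQW hold too. In both models $r_1^\pi$ is constant, so $\xi_k=0$ for $k\ge2$.

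Each $X_{i,s}$ will be uniform on $[0,1]\times\{\pm1\}$. Thus $\phi_s=\phi(X_{1,s})$ has mean zero and covariance $I$, and $w_k=(T_k/T)e_0$. With $n=T_k\ge2$ and sums over $s,s'\le n$,
\begin{align*}
G_k&=\Big(1-\frac1N\Big)\Big\{I-\frac1{n^2}\sum_{s,s'}\E\phi_s\phi_{s'}^\top\Big\},\\
H_k&=\Big(1-\frac1N\Big)\Big\{\frac1n\sum_s\E\phi_s\phi_{s+1}^\top-\frac1{n^2}\sum_{s,s'}\E\phi_s\phi_{s'+1}^\top\Big\}D^\top\qquad(k\ge2).
\end{align*}
Put $\kappa_k=(1-1/N)(1-1/n)\ge1/4$.

\head{A Markov behavior policy} Let the actions be independent fair signs, and put $\gamma=1/8$. Under $p_{u_i}$ and $p_{v_s}$ the next observation is uniform. Under $p_0$ it has density $1+2\gamma ah_1(o')$. Its overall density is therefore $1+\gamma ah_1(o')$. In all three components, the reward is $h_1(o')$ plus independent uniform noise on $[-1,1]$. Then $r_1(o,a)=\gamma a$.

We have $\E(\phi_{s+1}|\F_s)=\gamma A_{1,s}e_1$. So $\E\phi_s\phi_{s+1}^\top=K:=\gamma e_0e_1^\top$, and covariances at larger lags vanish. Since $K^\top D^\top=0$,
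\[
G_k=\kappa_k\{I-(K+K^\top)/n\},\qquad H_k=\kappa_k(K-I/n)D^\top .
\]
Assumption~\ref{a:stab} holds because $\|K+K^\top\|=\gamma$ and
\[
\|G_k^{-1}H_k\|\le\frac{\sqrt2\,(\gamma+1/2)}{1-\gamma/2}=\frac{2\sqrt2}3<1 .
\]

Next, $\E(\phi_{s'}\eps_{1,1,s})$ equals $(1-\gamma^2)e_1$ for $s'=s+1$ and vanishes for $s'>s+1$. By \eqref{eq:nickell}, $\E\xi_1=-\kappa_1(1-\gamma^2)e_1/T$. For $k=2,3$ we have $G_k^{-1}H_k=\gamma e_0(e_1+e_1')^\top+O(1/T)$. Therefore
\[
\mu_1=-\frac{1-\gamma^2}Te_1+O(T^{-2}),\qquad \mu_2=-\frac{\gamma(1-\gamma^2)}Te_0+O(T^{-2}),\qquad \mu_3=O(T^{-2}).
\]
The later $\mu_k$ decrease geometrically. By \eqref{eq:B},
\[
B=-\frac{\gamma(1-\gamma^2)}T+O(T^{-2})=-\frac{63}{512\,T}+O(T^{-2}).
\]

\head{A history-dependent behavior policy} Now let all observations and rewards be mutually independent, with observations uniform on $[0,1]$ and rewards uniform on $[-1,1]$. Then $r_1=0$. Put $T'=\lfloor T/2\rfloor$ and $\Sigma_i=\sum_{s\le T'}R_{i,s}$. The actions are fair signs up to time $T'$. Afterwards they are drawn independently, given the past, with mean $\frac12\operatorname{sign}(\Sigma_i)$.

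For $s\ne s'$, we have $\E\phi_s\phi_{s'}^\top=\E(A_{1,s}A_{1,s'})\,e_0e_0^\top$, and this coefficient is $0$ or $1/4$. Hence, for some $\theta_k\in[0,1/4]$,
\[
G_k=\kappa_k(I-\theta_ke_0e_0^\top),\qquad G_k^{-1}H_k=-D^\top/n\quad(k\ge2).
\]
So Assumption~\ref{a:stab} holds with $\rho_1=1/\sqrt2$. By \eqref{eq:nickell},
\[
\E\xi_1=-\Big(1-\frac1N\Big)\frac{T-T'}{2T^2}\,\E|\Sigma_1|\;e_0 .
\]
Thus $\mu_1$ is parallel to $e_0$, and $\mu_k=0$ for $k\ge2$. The central limit theorem shows that $\E|\Sigma_1|/\sqrt T$ is bounded away from zero. Consequently $B=e_0^\top\mu_1\le-2cT^{-1/2}$ for some $c>0$ and all large $T$. \qed

\end{document}
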